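# Minimum-Time Kinodynamic Planning Along a Given Planar Route Is NP-Hard Under Polygonal Acceleration Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-layer planners first find a geometric route and then optimize a trajectory along it under speed and acceleration bounds. We prove that the second layer is NP-hard in the plane for rest-to-rest, minimum-time motion of a point. This holds in a simple polygon, where there is only one homotopy class, and for ordered waypoints without any obstacles. It requires that the set of admissible accelerations have a straight edge between two corners. Per-axis bounds, all rational polygonal norms, and slightly clipped Euclidean discs qualify. The hardness is in the weak sense, and the exact Euclidean disc remains open. Conversely, for every norm and dimension, each local minimizer of the waypoint problem is global if consecutive waypoints are at least $2\mathrm v_{\max}^2/\mathrm a_{\max}$ apart.

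## I. Introduction

Motion planning for unmanned vehicles is usually split into layers. In kinodynamic planning via funnel control (KDF) [1], [2], a sampling-based planner finds a path, the path is turned into a trajectory, and a funnel controller tracks that trajectory. Lapandić et al. [1] obtain the trajectory of a surface vehicle from a nonlinear program with speed and acceleration constraints. They report that supplying the sampled path reduces the solution time from minutes to seconds, and they point to the acceleration constraint as the source of nonlinearity. This raises the question of whether the problem becomes tractable once the route is known.

There are reasons to expect so. Shortest paths in a simple polygon are computable in polynomial time [3], and the optimal timing of a fixed curve is a convex problem [4]. The known hardness of kinodynamic planning concerns three dimensions and is inherited from the choice among exponentially many routes [5], [6]. The hardness proofs for planar curvature-constrained paths also rely on route choice [7], [8]. For planar motion with per-axis bounds, an exact exponential-time algorithm is given in [9]. For a given corridor, recent methods use biconvex alternation or motion primitives and do not guarantee global optimality [10], [11].

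In this paper, we show that the timing and shape of the trajectory can encode an NP-hard problem by themselves. Our main contributions are 1) a hardness theorem for ordered planar waypoints and for simple polygons, under any acceleration bound with a straight edge between two corners, 2) waypoint instances with exponentially many non-global local minimizers under the same bounds, and 3) a checkable condition, valid for every norm, under which a local minimizer of the waypoint problem is global.

Compared to [1], we study the continuous minimum-time problem, without a fixed spline basis or the jerk and fitting terms. The third result applies to Euclidean bounds, whereas the first two require at least a slightly clipped disc.

Several ingredients have precedents. The feasible durations of a double integrator are known to form a possibly disconnected set [12], and our reduction operates near the point where that gap opens. Encoding subset sums by a concave penalty goes back to [13]. The proof of the third result uses the reciprocal durations of [10] and a retiming in the spirit of the tracking lemma of [9].

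Section II states the problems. Section III gives the construction and the hardness result. Section IV treats global optimality, and Section V concludes.

## II. Problem Formulation

Fix a norm $\|\cdot\|$ with unit ball $\mathcal A$. A trajectory $p$ on $[0,t_f]$ is *admissible* if $\dot p$ is Lipschitz and
$$\|\dot p\|\le \mathrm v_{\max},\qquad \|\ddot p\|\le \mathrm a_{\max}\ \text{ a.e.},\qquad \dot p(0)=\dot p(t_f)=0 .$$

**Problem 1 (Waypoints).** Given points $X_0,\dots,X_N$ with $X_{j-1}\ne X_j$, and closed convex sets $C_j$ containing $X_{j-1}$ and $X_j$, minimize $t_f$ over admissible trajectories and times $0=t_0<\dots<t_N=t_f$ such that $p(t_j)=X_j$ and $p([t_{j-1},t_j])\subset C_j$.

The motion from $X_{j-1}$ to $X_j$ is called a *leg*. One may think of the $X_j$ as the nodes of a sampled path and of the $C_j$ as collision-free cells around its edges.

**Problem 2 (Channel).** Given a simple polygon and two points in it, minimize $t_f$ over admissible trajectories that join the points inside the polygon.

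Inputs are rational numbers written in binary. The hardness results need the following assumption.

**Assumption 1.** The boundary of $\mathcal A\subset\mathbb R^2$ contains a segment whose endpoints are rational and are corners, that is, each has more than one supporting line. The norm of a rational vector can be approximated to $m$ binary digits in time polynomial in $m$ and the length of the vector's encoding.

Every centrally symmetric convex polygon with rational vertices satisfies Assumption 1. So does the clipped disc $\{a_x^2+a_y^2\le1,\ |a_y|\le h\}$ when $h\in(0,1)$ and $\sqrt{1-h^2}$ are rational. Such values of $h$ come arbitrarily close to 1.

## III. Main Results

Throughout this section, $\mathrm a_{\max}=1$. A rational linear change of coordinates maps the segment of Assumption 1 to $[-1,1]\times\{1\}$. By symmetry and convexity,
$$[-1,1]^2\subset\mathcal A,\qquad |a_y|\le\|a\|. \tag{1}$$
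Since $(\pm1,1)$ are corners, the lines $\pm\alpha a_x+(1-\alpha)a_y=1$ support $\mathcal A$ for all small $\alpha>0$. We can therefore fix an integer $c\ge8$ such that, with $\alpha=8/c$,
$$\alpha|a_x|+(1-\alpha)|a_y|\le\|a\|. \tag{2}$$

### A. Dynamics of one leg

Consider a leg with displacement $D$, duration $T$ and end velocities $v^-,v^+$. Define
$$\bar v=\tfrac12(v^-+v^+),\qquad \Delta=v^+-v^-,\qquad e=D-T\bar v .$$

**Lemma 1.** If $\|\ddot p\|\le1$ on the leg, then
$$\|e\|\le T^2/4. \tag{3}$$
Conversely, a motion with these data and $\|\ddot p\|\le1$ exists if
$$|e_x|\le\tfrac14(T^2-\Delta_x^2),\qquad |e_y|\le\tfrac14(T^2-\Delta_y^2). \tag{4}$$

*Proof.* Integration by parts gives $e=\int_0^T(T/2-t)\,\ddot p\,dt$, which proves (3).

For the converse, work in one coordinate. The affine velocity profile has $e=0$. The profiles
$$u^+(t)=\min\{v^-+t,\ v^++T-t\},\qquad u^-(t)=\max\{v^--t,\ v^+-T+t\}$$
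have $e=\pm(T^2-\Delta^2)/4$. Take a convex combination of the affine profile with $u^+$ if $e\ge0$, and with $u^-$ otherwise. The resulting acceleration lies in $[-1,1]^2\subset\mathcal A$. ∎

When $D_y>0$, the inequality $e_y\le T^2/4$ implies
$$T\ge2\sqrt{D_y+\bar v_y^2}-2|\bar v_y|. \tag{5}$$

### B. Route design

We reduce from the following problem. Given nonnegative integers $m_1,\dots,m_n$, $b$, and $r\le n$, decide whether some set of exactly $r$ indices has $\sum m_i=b$. This problem is NP-hard, since SUBSET SUM [14] reduces to it by padding with zeros.

Let $W=n+b+\sum m_i$, and let $M$ be a sufficiently large fixed power of $2W$. In this section, $O(X)$ denotes a quantity bounded in absolute value by $X$ times a polynomial in $W$. That polynomial depends only on the norm, and not on $M$. Set
$$V=M^2,\qquad \delta=V^{-6},\qquad k_i=1+\frac{m_i}M,\qquad w_i=k_i^2,\qquad B=r+\frac{2b}M .$$
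Since $w_i=1+2m_i/M+O(1/V)$, every index set $S$ satisfies
$$\Big|\sum_{i\in S}w_i-B\Big|\ \begin{cases}=O(1/V)&\text{if $S$ is a solution},\\ \ge 1/M&\text{otherwise.}\end{cases} \tag{6}$$

Define nominal velocities $\omega_j=(V,\kappa_j)$ for $j=0,\dots,2n+1$, where $\kappa_0=\kappa_{2n+1}=1$ and $\kappa_{2i-1}=\kappa_{2i}=k_i$. Choose a rational $U$ with $\|\omega_0\|\le U\le\|\omega_0\|+\delta$. Put $d_0=cB/2$ and $d_1=\dots=d_n=0$.

The route has four kinds of legs.

| Leg | Displacement | Nominal duration |
|---|---|---|
| end leg | $\frac U2\,\omega_0$ | $U$ |
| gate $j$, $0\le j\le 2n+1$ | $V^{-3}\omega_j$ | $V^{-3}$ |
| link $i$, $0\le i\le n$ | $V(\omega_{2i}+\omega_{2i+1})+(V^2+2d_i,\ V^2)$ | $2V$ |
| shelf $i$, $1\le i\le n$ | $\Big(2k_iV+cw_i,\ \ w_i-\frac{(c-1)^2w_i^2}{4V^2}\Big)$ | $2k_i+\frac{(c-1)w_i}{V}$ |

Starting at the origin, the $4n+5$ legs are placed in the order

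> end leg, gate $0$, link $0$, gate $1$, shelf $1$, gate $2$, link $1$, …, shelf $n$, gate $2n$, link $n$, gate $2n+1$, end leg.

Their endpoints, with all $C_j=\mathbb R^2$, form the instance of Problem 1.

For Problem 2, enlarge the bounding rectangle of each leg by $\delta$ on every side and take the union. Both components of every displacement exceed $2\delta$. Hence consecutive rectangles meet in a square of half-side $\delta$ around their common waypoint, and all other pairs are disjoint. The union is a simple polygon shaped like a staircase. Both instances are computable in polynomial time.

Each kind of leg has one role:

- A gate is so short that it fixes the direction of the velocity.
- A shelf forces the $y$-motion almost to a stop and caps the mean of its two end speeds. Spending more time on the shelf raises this cap at an increasing rate.
- A link costs extra time if the mean of its end speeds is too low, but to leading order gains nothing if that mean is higher.

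### C. Scaled variables

We write the duration of a leg as its nominal duration plus $\tau/V$, and call $\tau$ its *excess*. The total excess of a trajectory is denoted by $E$. On shelf $i$ we write $\tau=2w_i\theta_i$.

Suppose that the velocity throughout gate $j$ has the form
$$\dot p=(1+z_j/V^2)\,\omega_j+O(V^{-3}). \tag{7}$$
Let $\ell_i=(z_{2i}+z_{2i+1})/2$ and $g_i=(z_{2i-1}+z_{2i})/2$ be the mean deviations at the ends of link $i$ and shelf $i$. They satisfy
$$\sum_{i=0}^n\ell_i=\sum_{i=1}^n g_i+\frac{z_0+z_{2n+1}}2 . \tag{8}$$
Finally, define
$$G_i(\theta)=\frac{w_i}2\big(c\theta-\theta(1-\theta)\big).$$

**Lemma 2.** Suppose that the displacements agree with the table up to $O(\delta)$, that (7) holds with $z_j=O(1)$, and that all excesses are $O(1)$. Then, with remainders $O(1/V)$, link $i$ satisfies
$$e_x\simeq V^2+2(d_i-\ell_i)-\tau,\qquad e_y\simeq V^2,\qquad T^2/4\simeq V^2+\tau, \tag{9}$$
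and shelf $i$ satisfies
$$e_x\simeq w_i(1-2\theta_i),\qquad e_y\simeq-w_i,\qquad T^2/4\simeq w_i, \tag{10}$$
$$V^2\big(T^2/4+e_y\big)\simeq2w_i\big(G_i(\theta_i)-g_i\big). \tag{11}$$
If only $z_j=O(V)$ is known, the same formulas hold with remainders $O(1)$.

*Proof.* On a link, substitute $T=2V+\tau/V$ and the end velocities (7) into $e=D-T\bar v$. This gives (9).

On a shelf, dropping the index, we have $T=2k+w(c-1+2\theta)/V$ and $\bar v=(1+g/V^2)(V,k)+O(V^{-3})$. Substitution gives (10). Since $w=k^2$, it also gives
$$\frac{T^2}4+e_y=\frac{(T-2k)^2}4-\frac{(c-1)^2w^2}{4V^2}-\frac{Tkg}{V^2}+O(V^{-3}).$$
The first two terms on the right sum to $w^2\big((c-1)\theta+\theta^2\big)/V^2=2wG(\theta)/V^2$. Moreover, $Tk=2w+O(1/V)$. This proves (11).

In each formula the remainder is $O\big((1+\max_j|z_j|)/V\big)$, which covers both cases. ∎

### D. Hardness

**Theorem 1.** *Fix a planar norm satisfying Assumption 1. Let $\mathrm a_{\max}=1$ and $\mathrm v_{\max}\in\{1,\infty\}$. It is NP-hard to decide whether the optimal duration is at most a given rational number, both for Problem 1 with all $C_j=\mathbb R^2$ and for Problem 2.*

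*Moreover, unless $\mathrm P=\mathrm{NP}$, neither optimal duration can be approximated within a factor $1+\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$.*

**Remark 1.** Per-axis bounds need no change of coordinates. In that case the waypoints increase in both coordinates, and the polygon is a staircase of axis-parallel rectangles.

**Remark 2.** The theorem excludes, unless $\mathrm P=\mathrm{NP}$, any efficiently constructible convex reformulation that can be solved to high accuracy in polynomial time. The hardness is weak, because the instances use exponentially different length scales. It is therefore compatible with approximation algorithms that are polynomial in $1/\varepsilon$, such as [5].

*Proof of Theorem 1.* We first take $\mathrm v_{\max}=\infty$. Part I shows that a solution of the subset problem yields a trajectory with
$$E<2B+\frac{\alpha}{20M} \tag{12}$$
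that is feasible for both problems. Part II shows that, if there is no solution, every trajectory feasible for either problem has
$$E>2B+\frac{\alpha}{10M}. \tag{13}$$

**Part I:** Let $S$ be any set of $r$ indices, and put $\epsilon=M^{-3/2}$. Choose $\theta_i=1-\epsilon$ for $i\in S$ and $\theta_i=\epsilon$ otherwise. Set
$$g_i=G_i(\theta_i)-\epsilon,\qquad \ell_0=\sum_i g_i,\qquad \ell_1=\dots=\ell_n=0,\qquad z_0=0 .$$
These values determine $z_1,\dots,z_{2n+1}$ successively. All of them are $O(1)$, and (8) gives $z_{2n+1}=0$.

Traverse gate $j$ at the constant velocity $(1+z_j/V^2)\omega_j$. Traverse the end legs in time $U$ with constant accelerations $\pm\omega_0/U$. Give shelf $i$ the excess $2w_i\theta_i$, and give link $i$ the excess
$$\tau=2|d_i-\ell_i|+M^{-5/4}.$$

We check (4) on links and shelves. On a link, both components of $\Delta$ are $O(1/M)$, so their squares are $O(1/V)$. Since $M^{-5/4}$ dominates $O(1/V)$, condition (4) follows from (9).

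On a shelf, $\Delta_x=O(1/V)$ and $\Delta_y=O(1/V^2)$. By (10) and (11), we have $e_y<0$ and
$$\frac{T^2}4-|e_x|=2w_i\epsilon+O(1/V),\qquad \frac{T^2}4-|e_y|=\frac{2w_i\epsilon+O(1/V)}{V^2}.$$
Thus (4) holds there as well. Lemma 1 now gives an admissible trajectory through all the waypoints.

Next, we show that each leg stays in its bounding rectangle. End legs and gates are straight. On a link both components of $e$ are positive, so the velocities built in Lemma 1 are positive. On a shelf, $\dot x=V+O(1)>0$. Also $T=2+O(1/M)$ and
$$\dot y(t)\ge u^-(t)=|t-1|+O(1/M).$$
Hence $\int_0^t\dot y$ and $\int_t^T\dot y$ are nonnegative for all $t$. The trajectory is therefore feasible for Problem 2.

Write $w(S)=\sum_{i\in S}w_i$. Then $\ell_0=c\,w(S)/2+O(\epsilon)$, and summing the excesses gives
$$E=2w(S)+c\,|B-w(S)|+O(M^{-5/4}). \tag{14}$$
If $S$ is a solution, (6) and (14) imply (12).

**Part II:** Consider a feasible trajectory with $E\le2B+1$, since otherwise (13) is immediate. For Problem 2, let $t_j$ be the first time at which it reaches the union of the rectangles after the $j$th one. Then $p(t_j)$ lies in the square around $X_j$, and these times increase with $j$. In both problems, the trajectory thus splits into legs whose displacements agree with the table up to $O(\delta)$.

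We first establish the hypotheses of Lemma 2 and then bound $E$.

*Step 1: Coarse bounds on durations.* The total duration is $O(V)$, so all speeds are $O(V)$. Let $s_j$ be the duration of gate $j$. Its $x$-displacement is at least $V^{-2}/2$, so $1/s_j=O(V^3)$. The time average of $\dot y$ on the gate is therefore $O(1)$. Since $|\ddot y|\le1$, we have $|\dot y|\le O(1)+s_j/2$ at both ends of the gate.

By (5), link $i$ lasts at least
$$2V-O(1)-\tfrac12(s_{2i}+s_{2i+1}).$$
An end leg starts or finishes at rest, so $\|D\|\le T^2/2$, which gives $T\ge U-O(\delta)$.

Each gate touches exactly one link. Adding these bounds and comparing with the total duration shows that half the time spent on gates, plus the time spent on shelves, is $O(1)$. Consequently:

- gates and shelves last $O(1)$;
- links last $2V+O(1)$;
- end legs last $U+O(1)$.

*Step 2: Coarse bounds on speeds.* On a link we now have $e_y=V^2+O(V)$ and $T^2/4=V^2+O(V)$. By (2) and (3), $e_x\le V^2+O(V)$. Since $D_x=3V^2+O(1)$, it follows that
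$$\bar v_x\ge V-O(1)\quad\text{on every link.} \tag{15}$$

Next, suppose that $\dot x\ge V/2$ on gate $j$. Then $s_j=O(V^{-3})$, so the velocity on the gate differs from its time average by $O(V^{-3})$. That average is a multiple of $\omega_j$ up to $O(\delta/s_j)=O(V^{-3})$. Thus (7) holds on such a gate for some $z_j$.

We claim that $\dot x\le V+O(1)$ on every gate. On the first and last gates, this follows from $\|\dot p\|\le U+O(1)$ and $\dot y=O(1)$.

Suppose instead that $\dot x=\rho V$, with $\rho\ge1$, at some time on a gate adjacent to shelf $i$. Then $\dot x=\rho V+O(1)$ on the shelf and on both of its gates. By the preceding observation, the shelf has
$$\bar v_y=\rho k_i+O(1/V),\qquad T=2k_i/\rho+O(1/V).$$
The inequality $-e_y\le T^2/4$ becomes $w_i\le w_i/\rho^2+O(1/V)$. Hence $\rho=1+O(1/V)$, which proves the claim.

Together with (15), the claim gives $\dot x=V+O(1)$ on every gate. Thus (7) holds with $z_j=O(V)$.

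*Step 3: Fine bounds.* We now have $\dot y=\kappa_j+O(1/V)$ on gate $j$. Substituting this into (5) shows that every link lasts at least $2V-O(1/V)$. On shelf $i$ we have $\dot x=V+O(1)$, so the shelf lasts $2k_i+O(1/V)$.

Every excess is therefore at least $-O(1)$. Their sum is at most $2B+1$, so every excess is $O(1)$.

On the first leg, the final value of $\|\dot p\|$ is at most the duration. We combine this with (7), $\|\omega_0\|\ge\alpha V$, and $T\ge U-O(\delta)$ to obtain
$$\tau\ge\alpha\,(z_0)_+-O(1/V), \tag{16}$$
where $(\cdot)_+$ denotes the positive part. The last leg satisfies the same inequality with $z_{2n+1}$. In particular, $z_0\le O(1)$ and $z_{2n+1}\le O(1)$.

Apply Lemma 2 with remainders $O(1)$. By (2), (3) and (9), we have $\ell_i\ge-O(1)$. By (1), (3) and (11), we have $g_i\le O(1)$.

Proceeding forward from $z_0$, these inequalities bound the even-indexed $z_j$ from above and the odd-indexed ones from below. Proceeding backward from $z_{2n+1}$ gives the opposite bounds. Hence $z_j=O(1)$ for all $j$, and Lemma 2 applies with remainders $O(1/V)$.

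*Step 4: The gap.* On link $i$, inequalities (1)–(3) and (9) give
$$\tau\ge-O(1/V),\qquad (1+\alpha)\tau\ge2\alpha(d_i-\ell_i)-O(1/V).$$
Since $\alpha\le1$, it follows that
$$\tau\ge\alpha\,(d_i-\ell_i)_+-O(1/V). \tag{17}$$

On shelf $i$, inequalities (2), (3) and (10) give $|1-2\theta_i|\le1+O(1/V)$. We may therefore replace $\theta_i$ by the nearest point of $[0,1]$, at the price of errors $O(1/V)$. By (11),
$$g_i\le G_i(\theta_i)+O(1/V). \tag{18}$$

Put
$$P=\sum_i w_i\theta_i,\qquad R=\sum_i w_i\theta_i(1-\theta_i).$$
The shelves contribute $2P+O(1/V)$ to $E$, and the gates contribute at least $-O(1/V)$. Adding (16) and (17) over the remaining legs and using (8), we obtain
$$E\ge2P+\alpha\Big(\frac{cB}2-\sum_i g_i\Big)_+-O(1/V).$$
By (18) and $\alpha c=8$, this becomes
$$E\ge2B+\Gamma-O(1/V),\qquad \Gamma=\max\Big\{2(P-B),\ 2(B-P)+\frac{\alpha R}2\Big\}. \tag{19}$$
Note that $\Gamma\ge2|P-B|$ and $\Gamma\ge\alpha R/4$.

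Let $S=\{i:\theta_i>1/2\}$ be the *rounded set* of the trajectory. Since $\min\{\theta,1-\theta\}\le2\theta(1-\theta)$ on $[0,1]$, we have $|w(S)-P|\le2R$. If $S$ is not a solution, (6) gives
$$\frac1M\le|P-B|+2R\le\frac\Gamma2+\frac{8\Gamma}\alpha\le\frac{9\Gamma}\alpha .$$
Since $V=M^2$, inequality (19) now implies (13).

This proves NP-hardness. The two durations corresponding to (12) and (13) have a ratio of at least $1+2^{-L}$, with $L$ polynomial in the input length. The statement on approximation follows.

Finally, let $\mathrm v_{\max}=1$. The scaling $p(t)\mapsto\lambda^2p(t/\lambda)$ preserves accelerations and multiplies durations by $\lambda$. Choose a rational $\lambda$ that makes both threshold durations smaller than 1. The speed bound is then inactive for every trajectory below these thresholds. ∎

A feasible solution of Problem 1 is a *local minimizer* if no feasible solution with nearby passage times and uniformly nearby velocity has a smaller duration. For this comparison, trajectories are extended by rest after their final time.

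**Corollary 1.** *Under the hypotheses of Theorem 1, for every even $n$ there is an instance of Problem 1 with $4n+5$ legs and at least $\binom n{n/2}-1$ local minimizers that are not global.*

*Proof.* Take $m_i=2^i$ and $r=n/2$, and let $b$ be the sum over one set of $r$ indices. That set is the only solution.

Let $\mathcal K$ be the set of feasible solutions with $E\le2B+\alpha/100$. It is compact by the Arzelà–Ascoli theorem. By (19), $R<1/4$ on $\mathcal K$, so no $\theta_i$ equals $1/2$. The rounded set is therefore locally constant on $\mathcal K$.

By (14), every set $S$ of $r$ indices occurs as a rounded set. Minimizing the duration over the corresponding compact part of $\mathcal K$ gives a local minimizer. If $S$ is not the solution, this minimizer satisfies (13) by Step 4, whereas the optimum satisfies (12). ∎

These local minimizers are only slightly suboptimal. We make no claim of a large approximation ratio.

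## IV. Global Optimality on Sparse Routes

The gates and shelves of Section III are traversed in much less time than it would take to stop. We now show that non-global local minimizers of Problem 1 need such short legs. Assumption 1 is not used in this section.

**Theorem 2.** *Consider Problem 1 in any dimension and for any norm. Let $p$ be a local minimizer with leg durations $T_j$ and waypoint velocities $v_j$. If*
$$\mathrm a_{\max}T_j\ge\|v_{j-1}\|+\|v_j\|,\qquad j=1,\dots,N, \tag{20}$$
*then $p$ is a global minimizer. In particular, every local minimizer is global if $\|X_j-X_{j-1}\|\ge2\mathrm v_{\max}^2/\mathrm a_{\max}$ for all $j$.*

**Remark 3.** Condition (20) involves only the computed trajectory. It can certify a local minimizer even when the spacing condition fails.

*Proof of Theorem 2.* The spacing condition gives $T_j\ge2\mathrm v_{\max}/\mathrm a_{\max}$, which implies (20). It remains to prove the first statement.

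Normalize $\mathrm a_{\max}=1$, and suppose that a feasible $q$ has leg durations $S_j$ with $\sum S_j<\sum T_j$. We blend $p$ with $q$ and then slow the result down. Below, $\mu>0$ is small and $O(\cdot)$ refers to $\mu\to0$.

**Part I:** Define leg durations $H_j$ by
$$\frac1{H_j}=\frac{1-\mu}{T_j}+\frac\mu{S_j}.$$
Measuring time from the start of each leg, define a trajectory $h$ starting at $X_0$ by
$$\dot h(sH_j)=(1-\mu)\,\dot p(sT_j)+\mu\,\dot q(sS_j),\qquad s\in[0,1].$$
Then $h(sH_j)$ is the convex combination of $p(sT_j)$ and $q(sS_j)$ with weights $(1-\mu)H_j/T_j$ and $\mu H_j/S_j$. Thus $h$ visits the waypoints and stays in the sets $C_j$. Its velocity is continuous, vanishes at both ends, and obeys the speed bound. On leg $j$,
$$\|\ddot h\|\le\frac{(1-\mu)T_j+\mu S_j}{H_j}=1+\beta_j,\qquad \beta_j=\mu(1-\mu)\frac{(S_j-T_j)^2}{S_jT_j}. \tag{21}$$

**Part II:** Let $\gamma=1+\max_j\beta_j$, and let $\nu_j$ be $\mu$ plus the speed of $h$ at $X_j$. At time distance $t$ from the passage through $X_j$, the speed of $h$ is at most $\nu_j+\gamma t$.

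Define $\varphi_j=\beta_j$ on leg $j$. At time $t$ after the end of that leg, put
$$\varphi_j=\beta_j\,(1+\gamma t/\nu_j)^{-2/\gamma}.$$
At time $t$ before its start, use the same formula with $\nu_{j-1}$. Outside leg $j$, this gives $\tfrac12|\varphi_j'|\,\|\dot h\|\le\varphi_j$.

Let $\varphi=\sum_j\varphi_j=O(\mu)$, and retime $h$ as $h(\sigma(t))$ with $\dot\sigma=\sqrt{1-\varphi(\sigma)}$. The path is unchanged and the speed does not increase. On leg $j$, the new acceleration satisfies
$$\big\|(1-\varphi)\ddot h-\tfrac12\varphi'\dot h\big\|\le(1-\varphi)(1+\beta_j)+(\varphi-\beta_j)\le1 .$$
The retimed trajectory is therefore feasible, and it converges to $p$ as $\mu\to0$.

Since $\int_0^\infty(1+\gamma t/\nu)^{-2/\gamma}dt=\nu/(2-\gamma)$, its duration satisfies
$$\int\frac{d\sigma}{\sqrt{1-\varphi}}\le\sum_jH_j+\frac12\sum_j\beta_j\Big(H_j+\frac{\nu_{j-1}+\nu_j}{2-\gamma}\Big)+O(\mu^2).$$
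By (20), the last fraction is at most $H_j+O(\mu)$. By (21), the duration is then at most
$$\sum_j(1+\beta_j)H_j+O(\mu^2)=(1-\mu)\sum_jT_j+\mu\sum_jS_j+O(\mu^2).$$
This is smaller than $\sum T_j$ for small $\mu$, contradicting local minimality. ∎

## V. Conclusion

We showed that fixing the route does not make exact minimum-time planning tractable. For acceleration bounds with a straight edge between two corners, the planar problem is NP-hard both for ordered waypoints and inside a simple polygon. For every norm, local optimization through waypoints is exact when each leg lasts long enough relative to its end speeds, which gives a spacing rule for the geometric layer of a planner.

Our reduction uses both the straight edge and its corners, so it does not decide the complexity for the exact Euclidean bound. It also remains open whether every local minimizer is within a constant factor of optimal when the waypoints are dense.

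## References

[1] D. Lapandić, C. K. Verginis, D. V. Dimarogonas, and B. Wahlberg. Kinodynamic motion planning via funnel control for underactuated unmanned surface vehicles. arXiv:2308.00130, 2023.

[2] C. K. Verginis, D. V. Dimarogonas, and L. E. Kavraki. KDF: Kinodynamic motion planning via geometric sampling-based algorithms and funnel control. *IEEE Transactions on Robotics*, 39(2), 2023.

[3] D. T. Lee and F. P. Preparata. Euclidean shortest paths in the presence of rectilinear barriers. *Networks*, 14(3), 1984.

[4] D. Verscheure, B. Demeulenaere, J. Swevers, J. De Schutter, and M. Diehl. Time-optimal path tracking for robots: A convex optimization approach. *IEEE Transactions on Automatic Control*, 54(10), 2009.

[5] B. Donald, P. Xavier, J. Canny, and J. Reif. Kinodynamic motion planning. *Journal of the ACM*, 40(5), 1993.

[6] K. Solovey. Complexity of planning. arXiv:2003.03632, 2020.

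[7] J. Reif and H. Wang. The complexity of the two dimensional curvature-constrained shortest-path problem. In *Workshop on the Algorithmic Foundations of Robotics*, 1998.

[8] D. Kirkpatrick, I. Kostitsyna, and V. Polishchuk. Hardness results for two-dimensional curvature-constrained motion planning. In *Canadian Conference on Computational Geometry*, 2011.

[9] J. Canny, A. Rege, and J. Reif. An exact algorithm for kinodynamic planning in the plane. *Discrete & Computational Geometry*, 6, 1991.

[10] T. Marcucci, M. Halm, W. Yang, D. Lee, and A. D. Marchese. A biconvex method for minimum-time motion planning through sequences of convex sets. arXiv:2504.18978, 2025.

[11] L. Callens, B. Vandewal, I. Ibrahim, J. Swevers, and W. Decré. Fast near time-optimal motion planning for holonomic vehicles in structured environments. arXiv:2602.02826, 2026.

[12] A. J. LaValle, B. Sakcak, and S. M. LaValle. Bang-bang boosting of RRTs. arXiv:2210.01744, 2022.

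[13] S. Sahni. Computationally related problems. *SIAM Journal on Computing*, 3(4), 1974.

[14] M. R. Garey and D. S. Johnson. *Computers and Intractability*. W. H. Freeman, 1979.
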